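\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\LK}{\ensuremath{\mathsf{LK}}}
\newcommand{\Res}{\ensuremath{\mathsf{Res}}}
\newcommand{\Ts}{\ensuremath{\mathsf{Ts}}}
\newcommand{\Neg}{\ensuremath{\mathsf{Neg}}}
\newcommand{\tr}{\ensuremath{\mathsf{true}}}
\newcommand{\fa}{\ensuremath{\mathsf{false}}}
\newcommand{\ax}{\ensuremath{\mathsf{Axiom}}}
\newcommand{\jn}{\ensuremath{\mathsf{Join}}}
\newcommand{\apply}{\ensuremath{\mathsf{Apply}}}
\newcommand{\B}{\ensuremath{\mathsf{B}}}
\newcommand{\dis}[1]{\langle #1\rangle}

\begin{document}

\title{Fixed-Order OBDD Refutations and Frege Systems:\\
A Quasi-Polynomial Correspondence at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ordered Binary Decision Diagrams (OBDDs) can be built for any
propositional formula, whereas resolution needs its input in Conjunctive
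Normal Form (CNF). This raises the question of which proof system
corresponds to OBDDs on a given class of formulas.

We answer it for every formula depth. Our OBDD refutations are built
bottom-up under one variable order, without weakening or quantification.
Let $\LK_k$ be the Frege system whose lines are disjunctions of formulas
of depth at most $k$, so that $\LK_0$ is resolution. If a conjunction of
such disjunctions has an OBDD refutation of size $N$, then it has an
$\LK_k$ refutation of size $2^{O(\log^5N)}$ and an $\LK_{k+2}$ refutation
of size $N^{O(1)}$. Conversely, for fixed $k$, every such conjunction with
a short $\LK_k$ refutation is obtained from one with a short OBDD
refutation by substituting literals for variables and deleting trivial
conjuncts.

Hence, among the proof systems closed under these substitutions, $\LK_k$
is up to a quasi-polynomial the weakest one that simulates OBDDs at this
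depth through the Tseitin transformation. Frege is up to a polynomial the
weakest one that does so on arbitrary formulas. In particular, OBDDs are
exponentially stronger than resolution on some formulas of depth three,
while their advantage on CNFs is at most quasi-polynomial.
\end{abstract}

\section{Introduction}

Proof complexity compares methods of automated reasoning by the lengths
of the proofs that they can produce. The comparison is most informative
when a method can be identified with a standard proof system, because the
upper and lower bounds for that system then apply to the method. We give
such an identification for the bottom-up construction of OBDDs.

{\bf Proof systems.}
Following Cook and Reckhow \cite{CR79}, a refutation system provides
efficiently checkable certificates of unsatisfiability. Frege systems
derive formulas from formulas by finitely many rules. Restricting the
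depth of the formulas gives a hierarchy $\LK_0,\LK_1,\dots$, where a line
of $\LK_k$ is a disjunction of formulas of depth at most $k$
\cite{K94,BB05}. We call such a disjunction a \emph{depth-$k$ clause}. The
system $\LK_0$ is resolution, and $\LK_1$ operates with DNFs.

Atserias, Kolaitis and Vardi \cite{AKV04} studied proof systems whose
lines are OBDDs. We use only their rules $\ax$ and $\jn$. The OBDD of an
axiom is computed from the OBDDs of its subformulas by Bryant's $\apply$
operator \cite{B86}.

{\bf Efficiency of proof systems.}
One system simulates another polynomially if its shortest refutations are
at most polynomially longer. It does so quasi-polynomially if size $N$
grows to at most $2^{(\log N)^{O(1)}}$. We always count the refuted
formula as part of the size. When the simulating system accepts only
CNFs, it is given the Tseitin transformation of the input, as in
\cite{GZ03}.

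{\bf Resolution versus OBDDs.}
Groote and Zantema \cite{GZ03} found formulas that have small OBDDs for
all subformulas, but whose Tseitin transformations are exponentially hard
for resolution. These formulas consist of deeply nested biconditionals.
They asked whether the same can happen for CNFs. Tveretina \cite{T17}
identified the form of the input as the central difficulty in comparing
the two methods, and argued that on CNFs resolution simulates OBDDs with
quadratic overhead. That bound cannot hold: Buss, Itsykson, Knop and
Sokolov \cite{BIKS18} later gave CNFs with polynomial $\jn$ refutations
that require quasi-polynomial resolution refutations.

The idea behind \cite{T17} is that OBDDs gain little from leaving the
language in which their input is written. We show that this is correct up
to a quasi-polynomial, and that it is not special to CNFs.

{\bf Previous work.}
Peltier \cite{P08} proved that extended resolution simulates OBDDs
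polynomially on arbitrary formulas. Sinz and Biere \cite{SB06} generate
extended resolution proofs from conjunctions of OBDDs. Together with
\cite{GZ03}, Peltier's theorem leaves the whole range between resolution
and extended resolution open. In the other direction, $\jn$ refutations
do not simulate resolution \cite{TSZ10}. Stronger OBDD systems, and their
analogues for structured circuits, are compared in
\cite{AKV04,BIKS18,BM26}. Those comparisons concern CNF inputs.

{\bf Main result.}
Throughout, an OBDD refutation uses a single variable order and no
weakening or quantification (Definition~\ref{def:obdd}). A formula of
depth $k+2$ with a conjunction at the root is a set of depth-$k$ clauses.
The lowest level of the hierarchy in which these clauses are lines is
$\LK_k$, and this level already suffices.

\begin{theorem}\label{thm:up}
Assume a set $\Phi$ of depth-$k$ clauses with an OBDD refutation of size
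$N$. Then $\Phi$ has
\begin{enumerate}
\item[(a)] an $\LK_k$ refutation of size $2^{O(\log^5N)}$;
\item[(b)] an $\LK_{k+2}$ refutation of size $N^{O(1)}$.
\end{enumerate}
The hidden constants do not depend on $k$.
\end{theorem}

Part (b) replaces extended resolution by Frege in Peltier's theorem. The
case $k=0$ of part (a) shows that the separation in \cite{BIKS18} cannot
be made exponential under a fixed order.

For the converse, we say that $\Psi$ \emph{collapses to} $\Phi$ if some
substitution of literals and constants for variables turns each member of
$\Psi$ into a member of $\Phi$ or into a trivial tautology
(Definition~\ref{def:collapse}). We write $\Ts(\Psi)$ for the Tseitin
transformation of $\Psi$.

\begin{theorem}\label{thm:down}
Assume a set $\Phi$ of depth-$k$ clauses with an $\LK_k$ refutation of
size $S$. Then there is a set $\Psi$ of depth-$k$ clauses that collapses
to $\Phi$ and has an OBDD refutation of size $2^{O(k)}S^{O(1)}$. If $\Phi$
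is a CNF, then $\Ts(\Psi)$ also collapses to $\Phi$.
\end{theorem}

Collapsing preserves $\LK_k$ refutations. So for fixed $k$, up to a
quasi-polynomial, the sets that are easy for $\LK_k$ are exactly the
collapses of the sets that are easy for OBDDs. The last sentence of
Theorem~\ref{thm:down} says that the Tseitin variables do not help. This
determines which proof systems can simulate OBDDs.

\begin{theorem}\label{thm:char}
Assume a refutation system $\mathcal P$ for CNFs that is closed under
collapses.
\begin{enumerate}
\item[(a)] For each fixed $k$, $\mathcal P$ simulates OBDD refutations of
sets of depth-$k$ clauses quasi-polynomially if and only if it simulates
$\LK_k$ on CNFs quasi-polynomially.
\item[(b)] $\mathcal P$ simulates OBDD refutations of arbitrary formulas
polynomially if and only if it simulates Frege on CNFs polynomially.
\end{enumerate}
\end{theorem}

With a known lower bound, it follows that the exponential separation of
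Groote and Zantema already occurs for conjunctions of DNFs
(Corollary~\ref{cor:three}). Note that $\Psi$ in Theorem~\ref{thm:down}
depends on the given refutation. The theorem is not a method of proof
search, and it does not say that $\Phi$ itself is easy for OBDDs.

To prove Theorem~\ref{thm:up}(a), we cut the variable order in the middle
and express each clause by disjunctions of a left and a right part. After
polylogarithmically many case distinctions, one part of each such
disjunction becomes derivable. The main point is that the left parts we
need inherit a narrow OBDD derivation, so that we can recurse.

Several ingredients are borrowed. The case distinctions follow the
halving method of learning theory \cite{L88} and communication complexity
\cite{Y91}. Identifying states by test suffixes is standard for automata
\cite{A87}, and reading proofs as decision trees follows \cite{PB95}.
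Adding redundant constraints to help a weak system is familiar from
effective simulations \cite{PS10}.

{\bf The remainder of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:systems}
defines the proof systems. Sections~\ref{sec:up} and~\ref{sec:down}
contain the two simulations. The theorems are assembled in
Section~\ref{sec:main}, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Propositional Formulas and Their Depth}

A \emph{literal} is a variable, a negated variable, $\tr$ or $\fa$.
Formulas are built from literals by binary $\wedge$ and $\vee$, and
$\lnot\varphi$ is defined by De Morgan's laws. The size $|\varphi|$ is the
number of leaves. The \emph{depth} is the largest number of maximal runs
of equal connectives on a path. For a partial assignment $r$, the formula
$\varphi|_r$ is obtained by substituting constants without any
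simplification. It thus has the same shape as $\varphi$.

The set $\dis D$ of \emph{disjuncts} of $D$ is given by
$\dis{D'\vee D''}=\dis{D'}\cup\dis{D''}$, and by $\dis D=\{D\}$ if $D$ is
not a disjunction. For a set $Q$ we put $\dis Q=\bigcup_{P\in Q}\dis P$.
A \emph{depth-$k$ clause} is a formula whose disjuncts have depth at most
$k$. Formulas of depth at most $k$ are depth-$k$ clauses, and so are
subformulas of depth-$k$ clauses. For a depth-$k$ clause $P$, the set
\[\Neg(P)=\{\lnot E\mid E\in\dis P\}\]
consists of depth-$k$ clauses, and its conjunction is equivalent to
$\lnot P$. A CNF is a set of depth-$0$ clauses.

The \emph{Tseitin transformation} $\Ts(\Phi)$ keeps those members of
$\Phi$ that are depth-$0$ clauses. For every other member, it introduces a
variable $e_g$ for each occurrence of a subformula $g=g'\circ g''$. It
contains the three usual clauses for
$e_g\leftrightarrow e_{g'}\circ e_{g''}$, where $e_l=l$ for a leaf $l$,
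and a unit clause asserting the root.

\subsection{Ordered Binary Decision Diagrams}

We use reduced OBDDs \cite{B86} for an order $x_1\prec\dots\prec x_n$,
and we count their leaves as nodes. A \emph{state} of a function $f$ at
level $i$ is a subfunction $f|_r$, where $r$ assigns $x_1,\dots,x_i$.
States are compared pointwise. The \emph{width} of $f$ is the largest
number of states at one level.

If $f$ has width $w$, its OBDD has at least $w$ and at most $nw+2$ nodes.
Negation and the fixing of variables do not increase the width.

\begin{lemma}\label{lem:width}
Let $X$ be an initial segment of the order, and let $f'$ be a function on
$X$ such that $f'(r)$ depends only on the state $f|_r$. Then the width of
$f'$ is at most the width of $f$.
\end{lemma}

\begin{proof}
Suppose that two assignments $r_1,r_1'$ to an initial segment of $X$ give
the same state of $f$. Then $f|_{r_1r_2}=f|_{r_1'r_2}$ for every
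assignment $r_2$ to the rest of $X$. Hence $f'|_{r_1}=f'|_{r_1'}$. \qed
\end{proof}

\section{OBDDs and Frege Systems as Proof Systems}\label{sec:systems}

\begin{definition}[OBDD refutation]\label{def:obdd}
An OBDD refutation of a finite set $\Phi$ of formulas consists of one
variable order, the OBDDs of all occurrences of subformulas in members of
$\Phi$, and a sequence $\B_1,\dots,\B_p$ with $\B_p=\fa$. Each $\B_i$
satisfies one of the following:
\begin{itemize}
\item $\ax$: it represents a member of $\Phi$;
\item $\jn$: it represents the conjunction of two earlier OBDDs of the
sequence.
\end{itemize}
The size of the refutation is the total number of nodes in all these
OBDDs.
\end{definition}

An OBDD may be used any number of times. Up to a polynomial in the size,
this is the system of \cite{T17} for CNFs, and the method of
\cite{GZ03,P08} for a single formula over $\wedge$ and $\vee$.

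A \emph{cedent} is a finite set of formulas, read as their disjunction.

\begin{definition}[$\LK_k$ refutation]
The logical axioms are $\{\tr\}$ and $\{l,\lnot l\}$ for literals $l$. The
rules are weakening, $\vee$-introduction, $\wedge$-introduction and cut:
\[
\frac{\Gamma}{\Gamma,\Delta}\qquad
\frac{\Gamma,\varphi,\psi}{\Gamma,\varphi\vee\psi}\qquad
\frac{\Gamma,\varphi\quad\ \Gamma,\psi}{\Gamma,\varphi\wedge\psi}\qquad
\frac{\Gamma,\varphi\quad\ \Gamma,\lnot\varphi}{\Gamma}
\]
In an $\LK_k$ derivation all formulas have depth at most $k$, and cedents
may be reused. A refutation of $\Phi$ derives the empty cedent from the
cedents $\dis D$ with $D\in\Phi$. Its size is the total size of its
cedents.
\end{definition}

Without the bound on the depth, this calculus is polynomially equivalent
to Frege \cite{K95}.

\begin{lemma}\label{lem:easy}
Let $\varphi$ have depth at most $k$. The following cedents have $\LK_k$
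derivations of size $(|\varphi|+1)^{O(1)}$:
\begin{enumerate}
\item $\{\varphi,\lnot\varphi\}$ and $\{\lnot\varphi\}\cup\dis\varphi$;
\item $\{\varphi\}$, if $\varphi$ has no variables and is true;
\item $\{\lnot l,\lnot\varphi,\varphi|_l\}$ and
$\{\lnot l,\varphi,\lnot\varphi|_l\}$, where $l$ is a non-constant literal
and $\varphi|_l$ is the restriction that makes $l$ true.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\varphi$. For a literal, each cedent is a weakening
of a logical axiom. For a compound formula, each follows from the cedents
for its two immediate subformulas by weakening and the introduction
rules. \qed
\end{proof}

\begin{lemma}\label{lem:ded}
Suppose that $\Phi\cup\bigcup_{P\in Q}\Neg(P)$ has an $\LK_k$ refutation
of size $s$. Let $\Gamma\supseteq\dis Q$ be a cedent of size $m$ whose
formulas have depth at most $k$. Then $\Gamma$ has an $\LK_k$ derivation
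of size $s(m+2)^{O(1)}$ from the cedents $\Gamma\cup\dis D$ with
$D\in\Phi$.
\end{lemma}

\begin{proof}
Add $\Gamma$ to every cedent. An initial cedent $\dis{\lnot E}$ with
$E\in\dis Q$ becomes a superset of $\{E\}\cup\dis{\lnot E}$, which is
derivable by Lemma~\ref{lem:easy}. \qed
\end{proof}

\begin{definition}[Collapse]\label{def:collapse}
A formula is \emph{trivial} if its disjuncts include $\tr$ or two
complementary literals. A set $\Psi$ \emph{collapses to} $\Phi$ if there is
a substitution $\theta$ of literals for variables such that, for every
$D\in\Psi$, either $\theta D$ is trivial or $\dis{\theta D}=\dis C$ for some
$C\in\Phi$.

A refutation system for CNFs is \emph{closed under collapses} if, whenever
a CNF $\Psi$ collapses to a CNF $\Phi$, the shortest refutation of $\Phi$
has size polynomial in $|\Phi|$ and in the size of the shortest refutation
of $\Psi$.
\end{definition}

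Applying $\theta$ to every line turns an $\LK_k$ refutation of $\Psi$ into
one of $\Phi$, with a linear increase in size. The same argument shows
that Frege and $\Res(j)$, which is resolution with $j$-DNFs as lines, are
closed under collapses.

\section{Simulating OBDDs by Frege Systems}\label{sec:up}

In Sections~\ref{sec:split}--\ref{sec:inv} we fix $k$ and a width bound
$W\geq2$, and all derivations are in $\LK_k$. We put
\[\lambda=\lfloor\log_2W\rfloor+1,\qquad c=\lambda+2.\]
A formula is \emph{thin} if all its subformulas have width at most $W$.

\begin{definition}[Joinable set]
A set $G$ of thin depth-$k$ clauses is \emph{joinable with cost $M$} if
there is a sequence $H_1,\dots,H_p=G$ of subsets of $G$, called a
\emph{join sequence}, such that
\begin{itemize}
\item each $H_i$ has at most one element or is the union of two earlier
sets;
\item each $\bigwedge H_i$ has width at most $W$;
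\item $p+\sum_{D\in G}|D|\leq M$.
\end{itemize}
\end{definition}

Every member of $G$ occurs as a singleton in a join sequence for $G$, and
every set in the sequence is itself joinable with cost $M$. If $P$ is a
thin depth-$k$ clause, then $\Neg(P)$ is joinable with cost $3|P|$: the
sequence follows the bracketing of the disjuncts of $P$.

Consider all unsatisfiable unions of at most $c$ sets over $2^h$ ordered
variables, each set being joinable with cost $M$. Let $s(h,M)\geq1$ be the
least bound on the size of their shortest refutations. We estimate
$s(h,M)$ by induction on $h$.

\subsection{Splitting a Clause}\label{sec:split}

Assume $h\geq1$, and fix such an unsatisfiable union of sets $G_1,G_2,\dots$
together with their join sequences. Let $X$ be the first half of the
variables and $Y$ the second half. Until the end of
Section~\ref{sec:inv}, a state means a state at the level between $X$ and
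$Y$. Let $\mathcal D$ be the set of all subformulas of members of the
$G_i$.

For $D\in\mathcal D$ and a state $u$ of $D$ we define two formulas.
\begin{itemize}
\item The \emph{right part} $R_{D,u}$ is $D|_r$ for one fixed assignment
$r$ to $X$ that gives the state $u$.
\item For each state $v\not\leq u$ of $D$, choose an assignment $t$ to $Y$
with $v(t)=1$ and $u(t)=0$. The \emph{left part} $L_{D,u}$ is the
disjunction of these formulas $D|_t$. It is $\fa$ if there is no such $v$.
\end{itemize}
There are at most $4cMW$ parts.

\begin{lemma}\label{lem:parts}
Every part is a thin depth-$k$ clause of size at most $W|D|$. Moreover,
\begin{enumerate}
\item $L_{D,u}(r)=0$ if and only if $D|_r\leq u$;
\item $D\models L_{D,u}\vee R_{D,u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The disjuncts of a part are restrictions of disjuncts of $D$, or $\fa$. A
subformula of a part is a constant, a restriction of a subformula of $D$,
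or a disjunction of some of the formulas $D|_t$. The value of such a
disjunction at $r$ depends only on the state $D|_r$, so
Lemma~\ref{lem:width} bounds its width.

If $D|_r\leq u$, then $D(r,t)\leq u(t)=0$ for every chosen $t$. Otherwise
the assignment $t$ chosen for $v=D|_r$ gives $D(r,t)=1$. This proves
item~1. If $D(r,y)=1$ and $L_{D,u}(r)=0$, then $u(y)=1$ by item~1, which
proves item~2. \qed
\end{proof}

\begin{example}\normalfont
The DNF $D=(x_1\wedge y_1)\vee(x_2\wedge y_2)$ has the states $\fa$, $y_1$,
$y_2$ and $y_1\vee y_2$. The corresponding left parts are equivalent to
$x_1\vee x_2$, $x_2$, $x_1$ and $\fa$. In general a left part is a
disjunction of restrictions of $D$, so it has the same kind of depth as
$D$. This is why we do not need to leave $\LK_k$.
\end{example}

\subsection{Simulation of the Join Rule}

A \emph{summary} of a set $F$ of formulas is a set $\sigma$ of at most
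$\lambda$ parts such that $F\models\bigvee\sigma$. We represent an OBDD by
the cedents $\dis\sigma$ of all its summaries. The next lemma shows that
this representation suffices to simulate a join. Put $M'=2W^2M$.

\begin{lemma}\label{lem:join}
Let $F_1,\dots,F_a\subseteq\mathcal D$ be joinable with cost $M$. Let $Q$ be
a set of parts with $a+|Q|\leq c$ and
$F_1\cup\dots\cup F_a\models\bigvee Q$. Then $\dis Q$ has a derivation of
size
\[(MW)^{O(c^2)}\,s(h-1,M')\]
from the cedents $\dis\sigma$, where $\sigma$ ranges over the summaries of
the individual sets $F_i$.
\end{lemma}

\begin{proof}
We consider sets of at most $c^2$ parts. The \emph{good} sets form the
smallest family of such sets that satisfies the following conditions.
\begin{enumerate}
\item[(G1)] Every summary of an $F_i$ is good.
\item[(G2)] Supersets of good sets are good.
\item[(G3)] Let $K_1,\dots,K_b$ be sets of parts, each joinable with cost
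$M'$, and let $Q'\subseteq Z$. Suppose that $b+|Q'|\leq c$, that all
members of the $K_j$ and of $Q'$ are over the same half of the variables,
and that $\bigcup_jK_j\models\bigvee Q'$. If $Z\cup\{P\}$ is good for every
$P\in\bigcup_jK_j$, then $Z$ is good.
\end{enumerate}
In (G3), the sets $K_j$ and $\Neg(P)$ for $P\in Q'$ are joinable with cost
$M'$, and their union is unsatisfiable. It therefore has a refutation of
size at most $s(h-1,M')$. By Lemma~\ref{lem:ded}, $\dis Z$ follows from the
cedents $\dis{Z\cup\{P\}}$ in size $(MW)^{O(1)}s(h-1,M')$. There are only
$(MW)^{O(c^2)}$ sets, so $\dis Z$ can be derived for all good $Z$ within
the stated bound.

It remains to show that $Q$ is good. We assume that it is not, and
construct an assignment that satisfies all $F_i$ and falsifies $Q$.

\smallskip\noindent\emph{Step 1: halving.}
We maintain sets $\sigma_1,\dots,\sigma_a$ of parts, initially empty, such
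that $Z=Q\cup\sigma_1\cup\dots\cup\sigma_a$ is not good. For a state $v$ of
$\bigwedge F_i$, consider the rectangle
\[\textstyle
A_{i,v}=\{r\mid(\bigwedge F_i)|_r=v\}\times\{y\mid v(y)=1\}.\]
These rectangles partition the models of $F_i$. Let $V_i$ be the set of
those $v$ for which $A_{i,v}$ contains an assignment falsifying all members
of $\sigma_i$. If $|\sigma_i|\leq\lambda$, then $V_i\neq\emptyset$.
Otherwise $\sigma_i$ would be a summary of $F_i$, and $Z$ would be good.

Suppose that some part $P$ is true on the whole of $A_{i,v}$ for at least
half of the $v\in V_i$, and that $Z\cup\{P\}$ is not good. Then we add $P$
to $\sigma_i$. This removes at least half of $V_i$. Since $|V_i|\leq W$
initially and $2^\lambda>W$, it happens fewer than $\lambda$ times for each
$i$. So the process stops, and $|Z|+2\leq c^2$ holds throughout.

Fix the final $Z$, and call a part $P$ \emph{forced} if $Z\cup\{P\}$ is
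good. Let $D\in F_i$ and let $u$ be a state of $D$. The formula
$L_{D,u}\vee R_{D,u}$ is true on every $A_{i,v}$. As $A_{i,v}$ is a product
set, one of the two parts is true on all of it. One of them does this for
at least half of the $v\in V_i$. Since the process has stopped,
\begin{equation}\label{eq:split}
L_{D,u}\text{ is forced or }R_{D,u}\text{ is forced.}
\end{equation}

\noindent\emph{Step 2: the right half.}
Let $H$ belong to a join sequence of some $F_i$, and let $r$ assign $X$.
Put
\[H[r]=\{R_{D,u}\mid D\in H,\ u=D|_r\}.\]
Its conjunction is equivalent to $(\bigwedge H)|_r$. It is joinable with
cost $M$, as we see by applying the map $H\mapsto H[r]$ to a join sequence.
We call $r$ \emph{safe for $H$} if all members of $H[r]$ are forced.

We apply (G2) and (G3) to the set $Z\cup\{P\}$, with $K_1=H[r]$ and
$Q'=\{P\}$. This gives, for every right part $P$,
\begin{equation}\label{eq:closed}
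\textstyle
\text{if $r$ is safe for $H$ and $(\bigwedge H)|_r\leq P$, then $P$ is
forced.}
\end{equation}
Suppose $(\bigwedge H)|_r=(\bigwedge H)|_{r'}$. Then every member of
$H[r']$ is implied by $(\bigwedge H)|_r$. By (\ref{eq:closed}), whether $r$
is safe for $H$ therefore depends only on the state $(\bigwedge H)|_r$.

\smallskip\noindent\emph{Step 3: the left half.}
Put
\[K(H)=\{L_{D,u}\mid D\in H,\ R_{D,u}\text{ is not forced}\}.\]
All members of $K(H)$ are forced, by (\ref{eq:split}). We claim that
\begin{equation}\label{eq:safe}
r\text{ satisfies }K(H)\text{ if and only if $r$ is safe for }H.
\end{equation}
Suppose that $r$ satisfies $K(H)$. Let $D\in H$ and $u=D|_r$. Then
$L_{D,u}(r)=0$, so $L_{D,u}\notin K(H)$, and $R_{D,u}$ is forced.
Conversely, suppose that $r$ is safe for $H$ and that $L_{D,u}(r)=0$ for
some $D\in H$. Then $(\bigwedge H)|_r\leq D|_r\leq u$, so $R_{D,u}$ is
forced by (\ref{eq:closed}). Hence $r$ falsifies no member of $K(H)$.

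By (\ref{eq:safe}), Step~2 and Lemma~\ref{lem:width}, the function
$\bigwedge K(H)$ has width at most $W$. Clearly
$K(H'\cup H'')=K(H')\cup K(H'')$. The set $K(\{D\})$ has at most $W$
members, and we build it by adding them one at a time. Each partial
conjunction depends only on $D|_r$, so it also has width at most $W$. We
have turned a join sequence for $F_i$ into one for $K(F_i)$. It is at most
$2W$ times longer, and the total size of the clauses grows by a factor of
at most $W^2$. Thus $K(F_i)$ is joinable with cost $M'$.

\smallskip\noindent\emph{Step 4: the assignment.}
Let $Q_X$ be the set of left parts in $Q$, and let $Q_Y=Q\setminus Q_X$.
The members of $K(F_1),\dots,K(F_a)$ are forced and $Z$ is not good. By
(G3), some $r$ satisfies all $K(F_i)$ and falsifies $Q_X$. By
(\ref{eq:safe}), the members of $F_1[r],\dots,F_a[r]$ are forced. By (G3)
again, some $y$ satisfies all $F_i[r]$ and falsifies $Q_Y$. Then $(r,y)$
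satisfies all $F_i$ and falsifies $Q$, a contradiction. \qed
\end{proof}

\subsection{Invariant}\label{sec:inv}

We now show that the cedents of all summaries can be derived, first for
the subformulas and then along the join sequences.

\begin{lemma}\label{lem:rec}
We have $s(0,M)\leq(M+1)^{O(1)}$, and for $h\geq1$
\[s(h,M)\leq(MW)^{O(c^2)}\,s(h-1,2W^2M).\]
\end{lemma}

\begin{proof}
Let $h=0$, let $x$ be the only variable, and let $l\in\{x,\lnot x\}$. Some
member $D$ of the union is false when $l$ is true. Lemma~\ref{lem:easy}
gives $\{\lnot l,\lnot E\}$ for all $E\in\dis D$, and cuts with $\dis D$
give $\{\lnot l\}$. One more cut completes the refutation.

Let $h\geq1$. We derive the following cedents:
\begin{enumerate}
\item[(I1)] $\{\lnot g\}\cup\dis\sigma$, for each $g\in\mathcal D$ of depth
at most $k$ and each summary $\sigma$ of $\{g\}$;
\item[(I2)] $\dis\sigma$, for each set $H$ in the join sequences of the
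$G_i$ and each summary $\sigma$ of $H$.
\end{enumerate}

For (I1) we use induction on $g$.
\begin{itemize}
\item Let $g$ be a literal. The union of $\{g\}=\Neg(\lnot g)$ and the sets
$\Neg(P)$ with $P\in\sigma$ is unsatisfiable. Each of these at most
$\lambda+1$ sets is over $X$ or over $Y$. So the sets over one of the halves
already have an unsatisfiable union. It has a refutation of size at most
$s(h-1,M')$, and we apply Lemma~\ref{lem:ded}.
\item Let $g=g'\vee g''$. Then $\sigma$ is a summary of both $\{g'\}$ and
$\{g''\}$, and we use $\wedge$-introduction.
\item Let $g=g'\wedge g''$. Apply Lemma~\ref{lem:join} with $F_1=\{g'\}$,
$F_2=\{g''\}$ and $Q=\sigma$, and add $\lnot g'$ and $\lnot g''$ to every
cedent of the derivation. Its initial cedents become weakenings of logical
axioms or of cedents derived earlier. We finish by $\vee$-introduction.
\end{itemize}

For (I2) we use induction along the join sequence. If $H$ is empty, we
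argue as for a literal, omitting $\{g\}$. If $H=\{D\}$, then $\sigma$ is a
summary of $\{E\}$ for every $E\in\dis D$, and we cut the initial cedent
$\dis D$ with the cedents from (I1). If $H=H'\cup H''$, we apply
Lemma~\ref{lem:join} to $H'$, $H''$ and $Q=\sigma$.

Finally, Lemma~\ref{lem:join} applied to the sets $G_i$ and $Q=\emptyset$
gives the empty cedent. There are $(MW)^{O(c)}$ cedents of types (I1) and
(I2). Each is derived once, using at most one application of
Lemma~\ref{lem:join} or one refutation over a half. The sizes add up to
the stated bound. \qed
\end{proof}

\subsection{A Polynomial Simulation with Two More Levels}

With two more levels of depth, a proof can mention the intermediate
conjunctions themselves. It can then recognise their states by testing.

\begin{lemma}\label{lem:poly}
If a set $\Phi$ of depth-$k$ clauses has an OBDD refutation of size $N$,
then it has an $\LK_{k+2}$ refutation of size $N^{O(1)}$.
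\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the subformulas of members of $\Phi$ and, for
each $\B_i$, a conjunction of the distinct members from which $\B_i$ is
built. For an $\ax$ step this is the member itself. These formulas have
depth at most $k+2$, and size and width at most $N$.

Each $g\in\mathcal F$ is a literal, or is equivalent to $g'\circ g''$ for
earlier $g',g''\in\mathcal F$ and $\circ\in\{\wedge,\vee\}$. The three
\emph{gate cedents} expressing this equivalence have polynomial
derivations. For a $\jn$ step, they follow from the cedents
$\{D,\lnot D\}$ with $D\in\Phi$ by weakening and the introduction rules.
By substitution, all restrictions of gate cedents have polynomial
derivations too.

We describe derivations by decision trees that query formulas. The
\emph{record} of a node consists of the formulas answered $0$ and the
negations of the formulas answered $1$. Let $\Lambda$ be a cedent. Suppose
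that at every leaf the record contains a cedent already derived or the
negation of a member of $\Lambda$. Then $\Lambda$ has a derivation of size
polynomial in the sizes of $\Lambda$ and of the tree. Indeed, we derive the
union of $\Lambda$ and the record at each node, using weakening and
Lemma~\ref{lem:easy} at the leaves and cut elsewhere.

A \emph{value vector} of a list of formulas is the list of their values
under some assignment. To \emph{evaluate} the list, we query its members
in order, and stop early as soon as the answers do not form a prefix of a
value vector. The records at the early stops are valid cedents, which we
call the \emph{range cedents} of the list. A list of length $p$ with $V$
value vectors has at most $pV$ range cedents, and its tree has $O(pV)$
nodes.

For $0\leq i\leq n$, choose a non-empty set $T_i$ of assignments to
$x_{i+1},\dots,x_n$ that distinguishes any two states at level $i$ of any
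$g\in\mathcal F$. We can take $|T_i|=O(N^3)$. Let $T_n^+=T_n$, and for $i<n$
let
\[T_i^+=T_i\cup\{bt\mid b\in\{0,1\},\ t\in T_{i+1}\}.\]
The \emph{$i$-profile} of $g$ is the list of the formulas $g|_t$ with
$t\in T_i^+$. It has one value vector for each state of $g$ at level $i$,
and this vector is determined by its entries on $T_i$.

We derive the range cedents of all profiles, by induction on $g$. If $g$
is a literal, they are valid cedents of literals, hence weakenings of
logical axioms. Let $g\equiv g'\circ g''$. The \emph{joint $i$-profile} is
the concatenation of the $i$-profiles of $g'$ and $g''$. It has at most
$N^2$ value vectors. We first derive its range cedents, by induction on
$i$. For $i=0$ they have no variables, and Lemma~\ref{lem:easy} applies.

To derive a range cedent $\Lambda$ of the joint $(i+1)$-profile, we use the
following tree.
\begin{enumerate}
\item Evaluate the joint $i$-profile. Unless we stop early, the answers are
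its values under some assignment $r$ to $x_1,\dots,x_i$.
\item Query $x_{i+1}$, and let $b$ be the answer.
\item Evaluate the $(i+1)$-profile of $g'$, and then that of $g''$.
\end{enumerate}
Every early stop is covered by a range cedent derived before. If the
answers for $g'|_t$ and $g'|_{bt}$ differ for some $t\in T_{i+1}$, the
record contains a cedent from Lemma~\ref{lem:easy}(3). The same holds for
$g''$. At every other leaf, both vectors found in step~3 agree on
$T_{i+1}$ with the values under $rb$, so they are the values under $rb$. As
$\Lambda$ is valid, the record contains the negation of one of its members.

To derive a range cedent of the $i$-profile of $g$, we evaluate the joint
$i$-profile and then query each $g|_t$. If an answer disagrees with those
for $g'|_t$ and $g''|_t$, we stop, and the record contains a restricted
gate cedent. Otherwise the answers form a value vector of the $i$-profile
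of $g$. All these trees have polynomial size.

Let $g$ be the conjunction belonging to $\B_p$. Its $n$-profile is $g$
itself, and its only value is $0$. So $\{\lnot g\}$ is a range cedent. The
cedent $\{g\}$ follows from $\Phi$ by the introduction rules, and a cut
completes the refutation. \qed
\end{proof}

\section{Simulating Frege Systems by OBDDs}\label{sec:down}

Fix an $\LK_k$ refutation $\Gamma_1,\dots,\Gamma_m$ of $\Phi$ of size $S$,
in which only $\Gamma_m$ is empty. We write every line on its own
variables, so that the conjunction of the lines has small width. We then
link the lines by clauses that disappear when the variables are identified
again.

\subsection{Copies and Segments}

Let $\widehat\Gamma_i$ be obtained from $\Gamma_i$ by replacing every leaf
by a fresh variable. Let $\theta$ map each fresh variable back to the
literal it replaces. Let $C_i$ be the disjunction of the members of
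$\widehat\Gamma_i$, with $C_m=\fa$. The formula
\[C=C_1\wedge\dots\wedge C_{m-1}\]
has depth at most $k+2$, and no variable occurs in it twice. We order the
variables from left to right. A \emph{copy} of $\varphi$ is a formula
$\alpha$ with $\theta\alpha=\varphi$ such that $\alpha$ or $\lnot\alpha$ is
a subformula of a member of some $\widehat\Gamma_i$.

We view each maximal connected group of equal connectives as one gate with
many arguments. A \emph{segment} is a variable, or the conjunction or
disjunction of consecutive arguments of an $\wedge$-gate or $\vee$-gate of
$C$, respectively. We also count negations of these as segments. Every
subformula of $C$ is equivalent to a segment.

\begin{lemma}\label{lem:seg}
A function determined by the values of $q$ segments has width at most
$2^{k+2+q}$.
\end{lemma}

\begin{proof}
Read the variables from left to right. For each of the at most $k+2$ gates
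above the current position, store the combined value of its completed
arguments. For each of the $q$ segments, store the combined value of its
completed arguments, or its value if it is a variable already read. These
bits can be updated at each step, and at the end they give the values of
the segments. \qed
\end{proof}

\subsection{Simulation of an Inference}

For two copies $\alpha,\beta$ of the same formula we define a list
$J(\alpha,\beta)$ of cedents. If they are literals, the list consists of
$\{\lnot\alpha,\beta\}$. Otherwise let $\alpha_1,\dots,\alpha_p$ and
$\beta_1,\dots,\beta_p$ be the arguments of their top gates. We concatenate
$J(\alpha_1,\beta_1),\dots,J(\alpha_p,\beta_p)$. To every cedent we add
$\lnot\alpha$ if the top gate is $\wedge$, and $\beta$ if it is $\vee$.

\begin{lemma}\label{lem:J}
Let $\alpha,\beta$ be copies of a formula of depth $d$.
\begin{enumerate}
\item The list $J(\alpha,\beta)$ has $|\alpha|$ cedents. Each consists of
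two literals that $\theta$ makes complementary, and at most $d$ further
copies.
\item The conjunction of the list is equivalent to $\lnot\alpha\vee\beta$.
\item The conjunction of any initial part of the list is determined by at
most $2d+2$ segments.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=0$ and item~1 are immediate. If the
top gate is $\wedge$, the $a$-th sublist is equivalent to
$\lnot\alpha\vee\lnot\alpha_a\vee\beta_a$, hence to
$\lnot\alpha\vee\beta_a$. If it is $\vee$, the $a$-th sublist is equivalent
to $\beta\vee\lnot\alpha_a$. This gives item~2.

An initial part that ends in the $a$-th sublist is therefore equivalent to
\[
\lnot\alpha\vee(\beta_1\wedge\dots\wedge\beta_{a-1}\wedge F)
\quad\text{or}\quad
\beta\vee(\lnot(\alpha_1\vee\dots\vee\alpha_{a-1})\wedge F),
\]
respectively. Here $F$ is the conjunction of an initial part of
$J(\alpha_a,\beta_a)$. Each expression uses two segments in addition to
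those of $F$. \qed
\end{proof}

\begin{example}\normalfont
Let $\alpha=a_1\wedge\dots\wedge a_p$ and $\beta=b_1\wedge\dots\wedge b_p$,
where all $a_i$ precede all $b_i$. The conjunction of the clauses
$\lnot a_i\vee b_i$ has width $2^p$. The list $J(\alpha,\beta)$ consists of
the weaker clauses $\lnot\alpha\vee\lnot a_i\vee b_i$, and all its initial
parts have constant width. Both lists become trivial when each $a_i$ is
identified with $b_i$.
\end{example}

We now attach a list of cedents to each line $\Gamma_i$. If $\Gamma_i$ is a
logical axiom or comes from $\Phi$, the list consists of
$\widehat\Gamma_i$. Otherwise we treat its premises in turn. To each
premise we assign a \emph{helper} $\gamma$.
\begin{itemize}
\item For weakening and $\vee$-introduction there is no helper, and we read
$\gamma$ as $\fa$.
\item For $\wedge$-introduction, let $\beta'\wedge\beta''$ be the copy of
the new formula in $\widehat\Gamma_i$. The two helpers are $\beta'$ and
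$\beta''$.
\item For a cut, let $\alpha_0$ be the copy of the cut formula in the first
premise. The two helpers are $\alpha_0$ and $\lnot\alpha_0$.
\end{itemize}
Let $\Gamma_j$ be a premise with helper $\gamma$. For every
$\alpha\in\widehat\Gamma_j$ there is a copy $\beta$ of $\theta\alpha$ with
$\beta\models C_i\vee\gamma$. It is a member of $\widehat\Gamma_i$, an
immediate subformula of the disjunction being introduced, or $\gamma$
itself. For each $\alpha$ from left to right, we append the cedents
\begin{equation}\label{eq:link}
\widehat\Gamma_i\cup\{\gamma\}\cup\Lambda,\qquad\Lambda\in J(\alpha,\beta),
\end{equation}
leaving out $\gamma$ if there is no helper. Finally, we concatenate the
lists of $\Gamma_1,\dots,\Gamma_m$.

\begin{lemma}\label{lem:list}
The conjunction of the whole list is unsatisfiable. The conjunction of any
initial part is determined by $O(k+1)$ segments.
\end{lemma}

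\begin{proof}
We show by induction on $i$ that the lists of the first $i$ lines are
together equivalent to $C_1\wedge\dots\wedge C_i$. This is clear for axioms.

By Lemma~\ref{lem:J}, the cedents (\ref{eq:link}) for one $\alpha$ are
together equivalent to $C_i\vee\gamma\vee\lnot\alpha$. Those for a whole
premise $\Gamma_j$ are thus equivalent to $C_i\vee\gamma\vee\lnot C_j$. In
the presence of $C_j$ this is $C_i\vee\gamma$. If there are two premises,
the conjunction of their helpers is unsatisfiable or implies $C_i$. So in
all cases the list of $\Gamma_i$ adds exactly $C_i$. Since $C_m=\fa$, the
first claim follows.

Consider an initial part that ends among the cedents for the $a$-th member
of $\widehat\Gamma_j=\{\alpha_1,\alpha_2,\dots\}$. It is equivalent to
\[
(C_1\wedge\dots\wedge C_{i-1})\wedge(C_i\vee\gamma')\wedge
\bigl(C_i\vee\gamma\vee(\lnot(\alpha_1\vee\dots\vee\alpha_{a-1})\wedge F)
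\bigr).
\]
Here $F$ is the conjunction of an initial part of a list $J(\alpha_a,\beta)$.
The factor $C_i\vee\gamma'$ is present only if a first premise with helper
$\gamma'$ has been completed. This expression uses at most five segments in
addition to those of $F$, and Lemma~\ref{lem:J} applies. \qed
\end{proof}

\subsection{Hiding the Tseitin Variables}

We turn the cedents of the list into formulas. For an axiom $\Gamma_i$ we
take $C_i$. Each cedent (\ref{eq:link}) contains two literals $l,l'$ that
$\theta$ makes complementary. Put $\rho=l\vee l'$. We form a disjunction,
bracketed from the left, that lists first $\rho$, then $\widehat\Gamma_i$ in
its order, and then the at most $k+1$ remaining formulas.

We then \emph{mask} this disjunction. Every leaf $z$ outside the initial
$\rho$ is replaced by $\rho\vee z$ if its parent is $\vee$, and by
$\lnot\rho\wedge z$ if its parent is $\wedge$. Let $\Psi$ be the set of all
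resulting formulas.

\begin{lemma}\label{lem:mask}
Every member of $\Psi$ is a depth-$k$ clause equivalent to its cedent, and
each of its subformulas is determined by $O(k+1)$ segments. The set $\Psi$
collapses to $\Phi$. If $\Phi$ is a CNF, then $\Ts(\Psi)$ collapses to
$\Phi$.
\end{lemma}

\begin{proof}
Masking adds only connectives equal to the parent connective, so it creates
no new alternation. If $\rho$ is true, the disjunction is true before and
after masking. If $\rho$ is false, the masks have no effect. This gives the
equivalence.

Before masking, a subformula is a copy or an initial part of the
disjunction. The latter is determined by $l$, $l'$, one segment of $C_i$ and
at most $k+1$ copies. After masking, a subformula is determined by $l$,
$l'$ and at most one of the old subformulas.

Under $\theta$, the masked members and the members for logical axioms are
trivial. Every other member has the disjuncts of a member of $\Phi$. So
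$\Psi$ collapses to $\Phi$.

Let $\Phi$ be a CNF. Then all members for axioms are depth-$0$ clauses, so
Tseitin variables occur only for masked members. Under $\theta$, the formula
$\rho$ is identically true. Hence every masked leaf is constant, and so is
every non-leaf subformula $g$ of a masked member. We extend $\theta$ by
mapping $e_g$ to this constant.

The clauses that define $\rho$ and $\lnot\rho$ now contain $\tr$ or the
complementary pair $\theta l,\theta l'$. The clauses that define
$\rho\vee z$ and $\lnot\rho\wedge z$ contain $\tr$. All other definitions
become correct equations between constants, so their clauses contain $\tr$
as well. The root is mapped to $\tr$. Thus all the new clauses are
trivial. \qed
\end{proof}

\section{The Main Result}\label{sec:main}

\begin{proof}[of Theorem~\ref{thm:up}]
Part (b) is Lemma~\ref{lem:poly}. For part (a), take $W=M=N$, where we may
assume $N\geq2$. Associate with each $\B_i$ the set of members of $\Phi$ from
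which it is built. The set associated with $\B_p$ is unsatisfiable and
joinable with cost $N$. It has at most $N$ variables, so after adding unused
variables we may take $h=\lceil\log_2N\rceil$.

We apply Lemma~\ref{lem:rec} $h$ times. The cost never exceeds
$(2N^2)^hN=2^{O(\log^2N)}$, and $c=O(\log N)$. Each application thus
contributes a factor $2^{O(\log^4N)}$, and the total size is
$2^{O(\log^5N)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:down}]
Take $\Psi$ from Section~\ref{sec:down}, and join its members one at a time
in the order of the list. The result is $\fa$ by Lemma~\ref{lem:list}. By
Lemmas~\ref{lem:seg}, \ref{lem:list} and~\ref{lem:mask}, all subformulas and
all intermediate conjunctions have width $2^{O(k+1)}$. There are at most $S$
variables and $O(S^2)$ members, each of size $O((k+1)S)$. This gives the size
bound. The statements about collapses are in Lemma~\ref{lem:mask}. \qed
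\end{proof}

\begin{proof}[of Theorem~\ref{thm:char}]
Let $\Phi$ be a set of depth-$k$ clauses. We first note that $\LK_k$ derives
the cedents $\dis D$ with $D\in\Phi$ from $\Ts(\Phi)$ in polynomial size. To
see this, derive $\{\lnot e_g\}\cup\dis g$ by induction on the subformula
$g$. A disjunction needs two cuts with a defining clause. A conjunction has
depth at most $k$, and needs cuts with the defining clauses followed by the
introduction rules. At the root, cut with the unit clause.

(a) Suppose that $\mathcal P$ simulates $\LK_k$ on CNFs quasi-polynomially,
and that $\Phi$ has an OBDD refutation of size $N$. By
Theorem~\ref{thm:up}(a) and the remark above, $\Ts(\Phi)$ has an $\LK_k$
refutation of size quasi-polynomial in $N$. So it has such a refutation in
$\mathcal P$.

Conversely, suppose that $\mathcal P$ simulates OBDD refutations of sets of
depth-$k$ clauses quasi-polynomially. Let a CNF $\Phi$ have an $\LK_k$
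refutation of size $S$, and take $\Psi$ from Theorem~\ref{thm:down}. Then
$\Ts(\Psi)$ has a refutation in $\mathcal P$ of size quasi-polynomial in $S$.
It collapses to $\Phi$, so $\Phi$ has such a refutation too.

(b) The first direction is the same, using Theorem~\ref{thm:up}(b), whose
exponent does not depend on the depth. For the second direction we use the
balancing of Frege proofs \cite{R76,K95}: a CNF with a Frege refutation of
size $S$ has one of size $S^{O(1)}$ in which all formulas have depth
$O(\log S)$. So it has an $\LK_k$ refutation of size $S^{O(1)}$ with
$k=O(\log S)$. For this $k$ the bound in Theorem~\ref{thm:down} is
polynomial, and we conclude as in (a). \qed
\end{proof}

The correspondence transfers known results in both directions. We give one
example of each.

\begin{corollary}\label{cor:three}
For every fixed $j\geq1$ there are $\varepsilon>0$ and an infinite family of
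sets of DNFs with OBDD refutations of size $N$, whose Tseitin
transformations require $\Res(j)$ refutations of size $2^{N^\varepsilon}$.
For $j=1$, this separates OBDDs from resolution exponentially on formulas of
depth three.
\end{corollary}

\begin{proof}
Segerlind, Buss and Impagliazzo \cite{SBI04} proved that for every fixed $j$
there are $\delta>0$ and CNFs $\Phi_n$ that have $\Res(j+1)$ refutations of
size $n^{O(1)}$ but require $\Res(j)$ refutations of size $2^{n^\delta}$. A
$\Res(j+1)$ refutation translates into $\LK_1$ with polynomial overhead.
Theorem~\ref{thm:down} gives sets $\Psi_n$ of DNFs with OBDD refutations of
size $n^{O(1)}$ such that $\Ts(\Psi_n)$ collapses to $\Phi_n$. The claim
follows because $\Res(j)$ is closed under collapses. \qed
\end{proof}

By Theorem~\ref{thm:up}(a) with $k=0$, DNFs cannot be replaced by ordinary
clauses in this corollary.

\begin{corollary}
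For every fixed $k$ there is $\varepsilon>0$ such that the following holds
for all large $n$. If a set of depth-$k$ clauses collapses to the pigeonhole
formula with $n+1$ pigeons and $n$ holes, then its OBDD refutations have size
at least $2^{n^\varepsilon}$ under every fixed variable order.
\end{corollary}

\begin{proof}
An OBDD refutation of size $N$ gives an $\LK_{k+2}$ refutation of the
pigeonhole formula of size $N^{O(1)}$, by Theorem~\ref{thm:up}(b) and
collapsing. Such refutations require size $2^{n^\delta}$ for some $\delta>0$
depending on $k$ \cite{KPW95,PBI93}. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Under a fixed variable order, the proof-theoretic strength of the bottom-up
construction of OBDDs is determined by the depth of its input. Up to
collapses and quasi-polynomial overhead, it is resolution on CNFs, reasoning
with DNFs on conjunctions of DNFs, and $\LK_k$ on sets of depth-$k$ clauses.
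On arbitrary formulas it is Frege, up to collapses and polynomial overhead.

Three questions remain open here. First, we have not tried to optimise the
exponent in Theorem~\ref{thm:up}(a). Some superpolynomial loss is necessary
for $k=0$ by \cite{BIKS18}, and we do not know whether this is so for every
fixed $k$. Second, we do not know whether $\LK_{k+1}$ already gives a
polynomial simulation. Third, Step~3 of Lemma~\ref{lem:join} uses the same
cut of the variables for all sets in a join sequence. Our proofs therefore do
not cover refutations that change the variable order, and it would be
interesting to know whether reordering raises the level of the hierarchy that
is needed.

\end{document}
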